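# Optimism Can Destroy Last-Iterate Convergence of CFR⁺ under One-Sided Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

When both players of a perturbed zero-sum extensive-form game are regularized, CFR⁺ and its predictive version PCFR⁺ are known to converge in the last iterate. We show that this guarantee extends much further for CFR⁺ than for PCFR⁺. All results concern simultaneous updates and a Euclidean regularizer with a fixed reference strategy.

If only one player is regularized, CFR⁺ still converges to a single equilibrium of the regularized game. This holds in every game with perfect recall, for every initialization and step size, with or without perturbation. In contrast, for every small enough regularization weight there is a $3\times3$ game in which zero-initialized PCFR⁺ never approaches the unique equilibrium. In that game, optimism also worsens the average-iterate rate from $O(1/T)$ to $\Theta(1/\sqrt T)$.

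The construction has two consequences when both players have the same weight $\mu$. For small $\mu$, $\varepsilon$ and perturbation, zero-initialized PCFR⁺ needs $\Theta(\mu^{-2}\varepsilon^{-2})$ iterations to come within $\varepsilon$ of equilibrium in the worst bounded $3\times3$ game. For a fixed small $\mu$, there are $3\times3K$ games in which its regret reaches $\Omega(K)$ while that of CFR⁺ stays $O(1)$.

## 1. Introduction

Extensive-form games (EFGs) model sequential decisions under imperfect information. Large zero-sum EFGs are usually solved by counterfactual regret minimization (CFR) (Zinkevich et al., 2007), in particular by CFR⁺ (Tammelin, 2014) and its optimistic variant PCFR⁺ (Farina et al., 2021). The classical guarantees for these algorithms concern the average strategy. The current strategy need not approach a Nash equilibrium (NE).

Reward transformation (RT) addresses this by adding a strongly convex term to each player's loss (Pérolat et al., 2021; Liu et al., 2023). Meng et al. (2025) prove that the resulting RTCFR⁺ converges in the last iterate in perturbed regularized EFGs. Anonymous (2026), the starting point of this paper, proves the same for the predictive algorithm RTPCFR⁺, for every initialization and step size. That analysis contains RTCFR⁺ as a special case, and the accompanying experiments mostly favor prediction. It leaves open whether the two algorithms need the same assumptions: *how much regularization does last-iterate convergence require, and does optimism change the answer?*

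Optimism does change the answer, for the worse. Give the players separate weights $\mu_0\ge\mu_1$, and keep the simultaneous updates and Euclidean regularizer of these works. **Our contributions** are as follows.

1. RTCFR⁺ converges in every EFG with perfect recall as soon as $\mu_0>0$. Neither $\mu_1>0$ nor a perturbation is needed (Theorem 5.1).
2. The same statement is false for RTPCFR⁺. For $\mu_1=0$ and any small $\mu_0>0$, it oscillates forever from zero initialization in a $3\times3$ game (Theorem 6.1).
3. For equal weights, small $\mu,\varepsilon$ and perturbation at most $1/6$, the worst-case complexity of zero-initialized RTPCFR⁺ in bounded $3\times3$ games is $\Theta(\mu^{-2}\varepsilon^{-2})$ (Corollary 6.3). The bound implicit in Anonymous (2026) is therefore tight in both parameters at once.
4. With equal weights and a small perturbation, optimism can increase the regret by a factor proportional to the number of actions (Corollary 6.4).

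## 2. Related Work

**Last-Iterate Convergence in Regularized Games.** The theorems of Meng et al. (2025, Thm 4.1) and Anonymous (2026, Thm 5.1) assume a positive perturbation and regularize both players. Ren et al. (2025) give an $O(1/\sqrt T)$ best-iterate bound for RT regret matching.

One-sided regularization is studied by Abe et al. (2026). They show that a small weight preserves an exact minimax strategy, and that alternating gradient descent ascent converges linearly under a step size restriction. To our recollection, an early version of their paper also tested a CFR⁺ variant empirically. We know of no earlier convergence theorem for CFR⁺ in this setting.

**Instability of Predictive Regret Matching.** Divergence of simultaneous predictive regret matching⁺ in unregularized games is observed numerically by Lee et al. (2021), Farina et al. (2023) and Cai et al. (2025). Farina et al. report the pattern that our construction realizes: one player oscillates while the other accumulates regret near $\sqrt T$. Nguyen et al. (2026) prove non-convergence for alternating updates with full prediction, and for simultaneous updates with half prediction. These results concern unregularized games, where the non-predictive algorithm has no general last-iterate guarantee either. We give a class of games on which it always converges and the predictive algorithm does not.

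**Norms of Regret Vectors.** Zhang et al. (2025) identify the importance of a nondecreasing regret norm. Anagnostides et al. (2025) combine this monotonicity with a one-step improvement property of regret matching⁺. Dewasurendra & Jayawardhana (2026) bound the growth of the norm by that improvement. Our Lemma A.3 collects such facts. The new step is to couple them across the two players and all subtrees.

## 3. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $[\cdot]^+$ for the coordinatewise positive part. For $\theta\ge0$, let $\mathsf N(\theta)=\theta/\|\theta\|_1$, with $\mathsf N(0)$ uniform.

**Extensive-form games.** Games are finite, two-player and zero-sum, with perfect recall. An information set (infoset) $I$ has action set $A(I)$. The set $C(I,a)$ contains the same player's infosets that immediately follow action $a$. A matrix game has one infoset per player.

**Strategies.** Fix a perturbation $\gamma\ge0$ with $\alpha_I:=\gamma|A(I)|<1$ for all $I$. A local strategy $\sigma_I$ in the simplex is played as $\hat\sigma_I=(1-\alpha_I)\sigma_I+\gamma\mathbf 1$.

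Let $\pi^\sigma(I)$ be the product of the player's own probabilities $\hat\sigma$ on the path to $I$. The sequence-form strategy has coordinates $\pi^\sigma(I)\hat\sigma_I(a)$, with a constant coordinate $1$ for the empty sequence where needed. We denote it by $x$ for player 0 and by $y$ for player 1.

**Counterfactual regrets.** For a sequence-form loss $\ell$, define

$$v_I(a)=-\ell(I,a)+\sum_{J\in C(I,a)}\langle v_J,\hat\sigma_J\rangle,\qquad m_I=v_I-\langle v_I,\sigma_I\rangle\mathbf 1.$$

Note that $\langle m_I,\sigma_I\rangle=0$.

## 4. Optimization Objective

**Regularized games.** For fixed reference strategies $r_0,r_1$, consider

$$\min_x\max_y\ f(x,y)=x^\top Ay+\frac{\mu_0}2\|x-r_0\|^2-\frac{\mu_1}2\|y-r_1\|^2 \tag{1}$$

over $\gamma$-perturbed strategies. We assume $0\le\mu_1\le\mu_0\le1$ and $\mu_0>0$. After exchanging the players and rescaling, this covers every case with a positive weight. The setting of Anonymous (2026) is $\mu_0=\mu_1$ and $\gamma>0$.

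The losses are $\ell_0=Ay+\mu_0(x-r_0)$ and $\ell_1=-A^\top x+\mu_1(y-r_1)$. A profile $(x^*,y^*)$ with losses $\ell_0^*,\ell_1^*$ is an NE exactly when

$$\langle\ell_0^*,x-x^*\rangle\ge0\quad\text{and}\quad\langle\ell_1^*,y-y^*\rangle\ge0\qquad\text{for all }x,y. \tag{2}$$

The strategy $x^*$ is unique, but $y^*$ need not be.

**Algorithms.** Start from any $\theta_I^0\ge0$ and set $\sigma_I^1=\mathsf N(\theta_I^0)$. In round $t$, both players compute $m_I^t$ at $(x^t,y^t)$ and update

$$\theta_I^t=[\theta_I^{t-1}+m_I^t]^+,\qquad
\sigma_I^{t+1}=\begin{cases}\mathsf N(\theta_I^t)&\text{(RTCFR}^+),\\ \mathsf N([\theta_I^t+m_I^t]^+)&\text{(RTPCFR}^+).\end{cases}$$

A constant step size is equivalent to rescaling $\theta^0$, so we omit it. *Zero initialization* means $\theta^0=0$.

**Performance measures.** The regret of player 0 is $R_0^T=\max_x\sum_{t\le T}\langle\ell_0^t,x^t-x\rangle$, and $R_1^T$ is analogous. Let $\mathrm{Gap}(x,y)=\max_{y'}f(x,y')-\min_{x'}f(x',y)$. Since $f$ is convex-concave, the uniform averages satisfy $\mathrm{Gap}(\bar x^T,\bar y^T)\le(R_0^T+R_1^T)/T$.

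## 5. Convergence Analysis of RTCFR⁺

Let $\theta_{\min}$ be the smallest nonzero value of $\|\theta_I^t\|$ over all $I$ and $t$, or $1$ if there is none. Under RTCFR⁺ it is positive, because these norms never decrease.

**Theorem 5.1.** *Run RTCFR⁺ on (1) from any initialization, with any $\gamma\ge0$ and $\mu_1\in[0,\mu_0]$.*

*(a) The profile $(x^t,y^t)$ converges to an NE of (1), and $\sum_t\|x^t-x^*\|^2<\infty$.*

*(b) Suppose that $\gamma>0$ or that the game is a matrix game. Then each of $R_0^T$, $R_1^T$ and $\mu_0\sum_{t\le T}\|x^t-x^*\|^2$ is at most*

$$\sum_I\|\theta_I^T\|\le\frac{C}{\mu_0}\log\Big(2+\frac1{\mu_0\theta_{\min}}\Big).$$

*Here $C$ depends only on the tree, on $\gamma$, and on upper bounds for the entries of $|A|$ and $\theta^0$. In particular, $\mathrm{Gap}(\bar x^T,\bar y^T)=O(1/T)$.*

Together with the exactness argument of Abe et al. (2026), this removes the need for an outer loop that updates $\mu$, $\gamma$ and the reference.

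**Corollary 5.2.** *Let $\gamma=\mu_1=0$, and let $\mu_0>0$ be below a threshold depending on the game. Then the iterate $x^t$ of RTCFR⁺ converges to an exact minimax strategy of the original EFG.*

The proofs are in Appendix B.

## 6. Lower Bounds for RTPCFR⁺

### 6.1. Non-Convergence with Optimism

**Theorem 6.1.** *There are absolute constants $c_0,c>0$ with the following property. Let $\gamma\in[0,1/6]$, $p,\mu_0\in(0,c_0]$ and $\mu_1\in[0,\mu_0]$. There are a matrix $A\in[-1,1]^{3\times3}$ and references for which (1) has a unique NE, and zero-initialized RTPCFR⁺ satisfies*

$$\|y^t-y^*\|\ge p/8\quad\text{and}\quad R_0^t\ge cp\sqrt t\qquad\text{for all }1\le t\le1+\frac{c}{(\mu_1p)^2}.$$

*If $\mu_1=0$, these inequalities hold for every $t$. In that case, with constants depending on $p$,*

$$\|x^t-x^*\|=\Theta(1/\sqrt t),\qquad \mathrm{Gap}(\bar x^T,\bar y^T)=\Theta(1/\sqrt T).$$

Thus Theorem 5.1 of Anonymous (2026) does not extend to one-sided regularization, although its non-predictive special case does. Table 1 compares the two algorithms.

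*Table 1. Behavior on the game of Theorem 6.1 with $\mu_1=0$, from zero initialization.*

| | RTCFR⁺ | RTPCFR⁺ |
|---|---|---|
| Last iterate | converges to the NE | stays away from the NE |
| Error of the regularized player | square-summable | $\Theta(1/\sqrt t)$ |
| Average-iterate gap | $O(1/T)$ | $\Theta(1/\sqrt T)$ |

*Remark 6.2 (Why optimism hurts).* When nothing is truncated, the predictive update gives

$$\|\theta^t\|^2-\|\theta^{t-1}\|^2=\|m^t-m^{t-1}\|^2-\|m^{t-1}\|^2.$$

Accurate predictions therefore shrink the regret vector and enlarge the effective step size. In our game, the error of player 0 decays like $t^{-1/2}$, and the regret vector of player 1 shrinks at the same rate. Player 1 then responds to the vanishing signal with undiminished moves, in a pattern of six rounds.

### 6.2. Consequences for Equal Weights

The next two results apply inside the model of Anonymous (2026).

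**Corollary 6.3.** *Let $\gamma\in[0,1/6]$, $\mu_0=\mu_1=\mu\le c_0$ and $0<\varepsilon\le c_0/9$. Consider the first round in which zero-initialized RTPCFR⁺ is within distance $\varepsilon$ of the NE. Its worst case over $A\in[-1,1]^{3\times3}$ and the references is $\Theta(\mu^{-2}\varepsilon^{-2})$.*

For fixed $\gamma>0$, the upper bound is implicit in Anonymous (2026, Eq. (35)). The lower bound shows that even selecting the best iterate cannot improve it.

**Corollary 6.4.** *There is an absolute constant $\mu>0$ with the following property. For every integer $K\ge1$ and $\gamma\in[0,1/(6K)]$, there is a game (1) with $A\in[-1,1]^{3\times3K}$ and $\mu_0=\mu_1=\mu$ in which, from zero initialization:*

- *RTCFR⁺ has regrets $O(1)$, and its squared $\ell_1$-distances to the NE sum to $O(1)$.*
- *RTPCFR⁺ stays at $\ell_1$-distance $\Omega(1)$ from the NE for $\Omega(K^2)$ rounds, and $R_0^T$ reaches $\Omega(K)$.*

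*All implied constants are absolute.*

The proofs are in Appendices C and D.

## 7. Conclusions

One regularized player suffices for last-iterate convergence of simultaneous CFR⁺, but not of simultaneous PCFR⁺. The same oscillation determines the worst-case cost of PCFR⁺ when both players are regularized. These are worst-case results for a fixed reference, so they are compatible with the good benchmark performance of optimism. We do not treat alternating updates or moving references, and Theorem 5.1 gives no last-iterate rate for the unregularized player.

## A. Auxiliary Results

Let $q_I^\sigma$ be the sequence-form strategy of the subtree at $I$, conditioned on reaching $I$ and extended by zero. Write $J\succeq I$ for the player's infosets in that subtree, and $\pi^\sigma(J|I)$ for their conditional reach. The first lemma is the standard regret decomposition (Liu et al., 2022).

**Lemma A.1.** *Let $\sigma,\sigma'$ be strategies of one player, and compute $m$ from $\sigma$ and a loss $\ell$. Then*

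$$\langle\ell,q_I^\sigma-q_I^{\sigma'}\rangle=\sum_{J\succeq I}(1-\alpha_J)\,\pi^{\sigma'}(J|I)\,\langle m_J,\sigma'_J\rangle.$$

*Proof.* Put $U_I=-\langle\ell,q_I^\sigma\rangle=\langle v_I,\hat\sigma_I\rangle$, and define $U'_I$ likewise from $\sigma'$. Then

$$U_I'-U_I=\langle v_I,\hat\sigma'_I-\hat\sigma_I\rangle+\sum_a\hat\sigma'_I(a)\sum_{J\in C(I,a)}(U'_J-U_J).$$

The first term equals $(1-\alpha_I)\langle m_I,\sigma'_I\rangle$. Induct from the leaves. ∎

**Lemma A.2.** *The following hold for both algorithms.*

*(a) A player's regret on any interval of rounds ending at $T$ is at most the sum of $\|\theta_I^T\|$ over that player's infosets.*

*(b) Let $\sigma^*$ represent an NE $(x^*,y^*)$. Put $w_I=(1-\alpha_I)\pi^{\sigma^*}(I)$ and $P^t=\sum_Iw_I\langle\theta_I^t,\sigma_I^*\rangle$. Then*

$$P^t-P^{t-1}\ge\mu_0\|x^t-x^*\|^2+\mu_1\|y^t-y^*\|^2.$$

*Proof.* Sum Lemma A.1 over the initial infosets, and use $m_I^t\le\theta_I^t-\theta_I^{t-1}$ coordinatewise. Telescoping gives (a). The same argument gives

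$$P^t-P^{t-1}\ge\langle\ell_0^t,x^t-x^*\rangle+\langle\ell_1^t,y^t-y^*\rangle.$$

By (2), replacing each $\ell_i^t$ by $\ell_i^t-\ell_i^*$ cannot increase the right side. The terms containing $A$ then cancel, which gives (b). ∎

**Lemma A.3.** *Under RTCFR⁺, at an infoset with $d$ actions:*

*(a) $\|\theta^t-\theta^{t-1}\|^2\le\|\theta^t\|^2-\|\theta^{t-1}\|^2\le\|m^t\|^2$.*

*(b) $0\le\|\theta^t\|-\|\theta^{t-1}\|\le\sqrt d\,\langle m^t,\sigma^{t+1}\rangle$.*

*(c) $\sum_{t\le T}\|\sigma^{t+1}-\sigma^t\|_1^2\le4+8d\log^+(\|\theta^T\|/\theta_{\min})$, and $\sigma^{t+1}-\sigma^t\to0$.*

*Proof.* Write $\theta,\theta',m$ for $\theta^{t-1},\theta^t,m^t$. We have $\langle\theta,m\rangle=0$ and $\theta'-\theta\ge m$, so $\langle\theta,\theta'-\theta\rangle\ge0$. Also $\|\theta'\|\le\|\theta+m\|$. These facts give (a).

If $\theta'=0$, then $\theta=0$ and the strategy does not move, so (b) is trivial. Otherwise

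$$\|\theta'\|^2=\langle\theta',\theta+m\rangle\le\|\theta'\|\|\theta\|+\|\theta'\|_1\langle m,\sigma^{t+1}\rangle,$$

and (b) follows from (a) and $\|\theta'\|_1\le\sqrt d\|\theta'\|$.

For $\theta\ne0$,

$$\|\sigma^{t+1}-\sigma^t\|_1\le\frac{2\|\theta'-\theta\|_1}{\|\theta'\|_1}\le\frac{2\sqrt d\,\|\theta'-\theta\|}{\|\theta'\|}.$$

By (a), the square of this is at most $4d(1-\|\theta\|^2/\|\theta'\|^2)\le8d\log(\|\theta'\|/\|\theta\|)$. The single step that leaves zero contributes at most $4$. This proves the sum bound.

If the norms are bounded, the sum converges and its terms vanish. If they diverge, the displayed bound vanishes because $m^t$ is bounded. ∎

The last lemma is a form of the predictive regret bound of Farina et al. (2021).

**Lemma A.4.** *Under zero-initialized RTPCFR⁺, $\|\theta^T\|^2\le\sum_{t\le T}\|m^t-m^{t-1}\|^2$, where $m^0=0$.*

*Proof.* For scalars $a\ge0$, $m$ and $n$,

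$$([a+m]^+)^2-a^2-2[a+n]^+m\le(m-n)^2.$$

Indeed, if $a+n\ge0$, the left side is at most $m^2-2mn$. If $a+n<0$, then $[a+m]^+\le[m-n]^+$.

Apply this to the coordinates of $\theta^{t-1},m^t,m^{t-1}$. The third terms sum to zero because $\langle\sigma^t,m^t\rangle=0$. Now sum over $t$. ∎

## B. Proof for the Last-Iterate Convergence of RTCFR⁺

*Proof of Theorem 5.1.* Fix an NE $(x^*,y^*)$, with reach probabilities $\pi^*$. Let $\mathcal J$ contain all infosets of player 1, together with those of player 0 that have $\pi^*(I)>0$. Define

$$e_t^2=\|x^t-x^*\|^2+\frac{\mu_1}{\mu_0}\|y^t-y^*\|^2,\qquad \Delta_t=\sum_{I\in\mathcal J}\|\sigma_I^{t+1}-\sigma_I^t\|_1,$$

$$S_T=\sum_{t\le T}e_t^2,\qquad V_T=\sum_{t\le T}\Delta_t^2,\qquad M_T=\sum_{I\in\mathcal J}\|\theta_I^T\|.$$

Below, $C$ denotes constants independent of $T$. Lemmas A.2(b) and A.3(c) give

$$\mu_0S_T\le M_T,\qquad V_T\le C\big(1+\log^+(M_T/\theta_{\min})\big). \tag{3}$$

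**(I) Bounding each regret vector.** Apply Lemma A.1 to $\sigma^t$ and $\sigma^{t+1}$. Every summand is nonnegative by Lemma A.3(b). Keeping only $J=I$ gives, for each infoset $I$ of player $i$,

$$\|\theta_I^T\|\le\|\theta_I^0\|+\frac{\sqrt{|A(I)|}}{1-\alpha_I}\sum_{t\le T}\langle\ell_i^t,q_I^t-q_I^{t+1}\rangle. \tag{4}$$

*Player 1.* Write $\ell_1^t=\ell_1^*+(\ell_1^t-\ell_1^*)$. The contribution of $\ell_1^*$ telescopes. Moreover,

$$\|\ell_1^t-\ell_1^*\|\le(\|A\|+\sqrt{\mu_0\mu_1})\,e_t,\qquad\|q_I^t-q_I^{t+1}\|\le C\Delta_t.$$

By Cauchy–Schwarz, the sum in (4) is at most $C+C\sqrt{S_TV_T}$.

*Player 0.* Let $I\in\mathcal J$, and let $|_I$ denote restriction to its subtree. The identity

$$\pi^*(I)(q_I^t-q_I^*)=(x^t-x^*)|_I-(\pi^t(I)-\pi^*(I))\,q_I^t$$

shows that $\|q_I^t-q_I^*\|\le Ce_t$. Summation by parts bounds the sum in (4) by

$$C+\sum_{t=2}^T\langle\ell_0^t-\ell_0^{t-1},q_I^t-q_I^*\rangle\le C+C\sum_{t=2}^T\|\ell_0^t-\ell_0^{t-1}\|\,e_t.$$

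Each coordinate of $x$ is a product along a path. Changing its factors one at a time, starting from the root, gives

$$\|x^t-x^{t-1}\|\le C\sum_{J\text{ of player }0}\pi^t(J)\,\|\sigma_J^t-\sigma_J^{t-1}\|_1.$$

For $J\notin\mathcal J$, the number $\pi^t(J)$ is a coordinate of $x^t$ that vanishes in $x^*$, so it is at most $e_t$. Also $\|y^t-y^{t-1}\|\le C\Delta_{t-1}$. Hence

$$\|\ell_0^t-\ell_0^{t-1}\|\le C(\Delta_{t-1}+\omega_te_t),\qquad\omega_t:=\sum_{J\notin\mathcal J}\|\sigma_J^t-\sigma_J^{t-1}\|_1.$$

Adding the bounds for all $I\in\mathcal J$ yields

$$M_T\le C+C\sqrt{S_TV_T}+C\sum_{t=2}^T\omega_te_t^2. \tag{5}$$

**(II) Closing the inequality.** Lemma A.3(c) gives $\omega_t\to0$. So the last term of (5) is at most a constant plus $\mu_0S_T/2\le M_T/2$. Using (3), we get $M_T\le C+C\sqrt{M_TV_T/\mu_0}$, and therefore

$$M_T\le C+\frac{CV_T}{\mu_0}\le\frac C{\mu_0}\big(1+\log^+(M_T/\theta_{\min})\big). \tag{6}$$

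Thus $M_T$, $S_T$ and $V_T$ are bounded. In particular, $\sum_t\|x^t-x^*\|^2$ and $\sum_t\|y^{t+1}-y^t\|^2$ are finite.

Under the assumptions of (b), $\mathcal J$ contains every infoset, so $\omega_t=0$. Each $\pi^*(I)$ is bounded below in terms of $\gamma$ and the tree. The constants therefore have the stated dependence.

The inequality $u\le k(1+\log^+u)$ implies $u\le k(1+2\log^+(2k))$, because $\log u\le u/(2k)+\log(2k)-1$. Apply this to (6) with $u=M_T/\theta_{\min}$. Together with Lemma A.2, this proves (b).

**(III) Some cluster point is an NE.** Fix an integer $n\ge1$ and consider the windows $W_k=\{n^2k^2+1,\dots,n^2(k+1)^2\}$. By Lemma A.3(a), $\|\theta_I^t\|\le C\sqrt t$ at every infoset, including those outside $\mathcal J$. By Lemma A.2(a), each player's average regret on $W_k$ is at most $C/n$, with $C$ independent of $n$ and $k$.

Let $\Lambda_k=\sum_{t\in W_k}\|y^{t+1}-y^t\|$. Cauchy–Schwarz gives $\sum_k\Lambda_k^2/|W_k|<\infty$. Since $\sum_k1/|W_k|=\infty$, we have $\liminf_k\Lambda_k=0$.

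Along a subsequence of windows, the profile therefore converges uniformly to a point $(x^*,y_n)$. Passing to the limit in the average regrets shows that this point satisfies (2) up to $C/n$. The cluster points of $(y^t)$ form a compact set. Letting $n\to\infty$ gives a cluster point $y^\circ$ such that $(x^*,y^\circ)$ is an NE.

**(IV) The whole sequence converges.** We finish with a Fejér-type argument. Take $\sigma^*$, $w_I$ and $P^t$ from Lemma A.2(b) for the NE $(x^*,y^\circ)$. Only infosets in $\mathcal J$ have $w_I>0$. The function

$$\phi_I(\sigma)=\|\sigma_I^*\|\|\sigma\|-\langle\sigma_I^*,\sigma\rangle$$

is continuous and nonnegative on the simplex, and vanishes only at $\sigma_I^*$. Put

$$\Phi^t=\sum_Iw_I\|\theta_I^t\|_1\,\phi_I(\sigma_I^{t+1})=\sum_Iw_I\|\sigma_I^*\|\|\theta_I^t\|-P^t.$$

This is a difference of bounded nondecreasing sequences, so it converges. Along a subsequence with $y^{t+1}\to y^\circ$, we have $\sigma_I^{t+1}\to\sigma_I^*$ whenever $w_I>0$. Hence $\Phi^t\to0$.

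Fix $I$ with $w_I>0$. If $\theta_I^t$ is ever nonzero, its norm stays bounded away from zero, so $\sigma_I^t\to\sigma_I^*$. Otherwise $\sigma_I^t$ is constant and equals its subsequential limit $\sigma_I^*$.

Finally, consider the product defining a coordinate of $y^t$. Either all its factors converge to those of $y^\circ$, or an initial segment converges to zero and that coordinate of $y^\circ$ is zero. Thus $y^t\to y^\circ$. ∎

*Proof of Corollary 5.2.* Let $\mathcal X$ be the strategy polytope of player 0 and $\mathcal X^*$ the set of minimax strategies. The polyhedral function $\varphi(x)=\max_yx^\top Ay$ satisfies $\varphi(x)-\min\varphi\ge c'\operatorname{dist}(x,\mathcal X^*)$ on $\mathcal X$ for some $c'>0$ (see Abe et al., 2026, Eq. (6)).

The point $x^*$ minimizes $\varphi$ plus a regularizer that is $\mu_0\operatorname{diam}(\mathcal X)$-Lipschitz. Comparing $x^*$ with its nearest point in $\mathcal X^*$ shows that $x^*\in\mathcal X^*$ when $\mu_0\operatorname{diam}(\mathcal X)<c'$. ∎

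## C. Proof for the Non-Convergence of RTPCFR⁺

We first analyze an idealized recursion of six steps. We then build a game with $\gamma=0$ whose dynamics follow it, and finally add the perturbation.

### C.1. The Idealized Cycle

Given $(h,\eta)$, set $G_{-1}=h-1$ and $Q_{-1}=Y_{-1}=Y_0=0$. For $j=0,\dots,5$, define

$$\begin{aligned}g_j&=G_{j-1}+1-Y_{j-1},&G_j&=G_{j-1}+1-Y_j,\\ Q_j&=[Q_{j-1}+g_j]^+,&Y_{j+1}&=\eta[Q_j+g_j]^+.\end{aligned} \tag{7}$$

With sums over $0\le j\le5$, put

$$h'=G_5+1,\qquad\Gamma=\sum_jg_j,\qquad F=\sum_jg_jY_j,\qquad L=F-\Gamma.$$

Let $\eta_-=0.406$, $\eta_+=0.41$ and $h_\eta=(3-2\eta)/(7\eta)$.

**Lemma C.1.** *There is $\rho>0$ such that the following hold on $\mathcal U=\{(h,\eta):\eta\in[\eta_-,\eta_+],\ |h-h_\eta|\le\rho\}$.*

1. *For $0\le j\le5$, $0.3\le|g_j|\le2.2$ and $|Y_j-1|\ge0.3$. Also $g_5\in[-1.7,-1.5]$.*
2. *$Q_4+g_4\le-0.01$ and $Q_4+g_5=\Gamma\le-0.01$.*
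3. *$|h'-h_\eta|\le\rho/10$ and $0.05\le L\le0.11$.*
4. *$F\ge0.01$ if $\eta\le\eta_-+\rho$, and $F\le-0.01$ if $\eta\ge\eta_+-\rho$.*

*Proof.* Consider the branch of (7) on which $Q_0,\dots,Q_4$ and $Y_1,\dots,Y_4$ are positive and $Y_5=0$. There

$$Y_1=2\eta h,\quad Y_2=\eta(3h+2),\quad Y_3=\eta(4h+5-4Y_1),\quad Y_4=\eta(5h+9-4Y_1-4Y_2),$$

and $g_j=h+j-\sum_{i<j}Y_i-Y_{j-1}$. Since $h'=h+6-\sum_jY_j$, substitution gives

$$h'-h_\eta=\big(1-14\eta(1-2\eta)\big)(h-h_\eta).$$

The multiplier lies in $[-0.07,-0.03]$ for $\eta\in[\eta_-,\eta_+]$.

At $h=h_\eta$, the formulas become

$$7(Y_1,Y_2,Y_3,Y_4)=(6-4\eta,\ \ 9+8\eta,\ \ 12+3\eta+16\eta^2,\ \ 15-7\eta-16\eta^2).$$

Throughout $[\eta_-,\eta_+]$, the following values are accurate to within $0.02$.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $Y_j$ | 0 | 0.62 | 1.75 | 2.27 | 1.35 | 0 |
| $g_j$ | 0.76 | 1.76 | 1.52 | −0.36 | −2.15 | −1.59 |

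The partial sums $Q_0,\dots,Q_4$ are positive and $Q_4+g_4\le-0.5$. So the assumed branch is the correct one, with strict inequalities. Expanding the sums gives

$$\begin{aligned}7\Gamma&=18/\eta-39-7\eta-16\eta^2,\\ 49L&=48-117\eta-142\eta^2+192\eta^3+512\eta^4.\end{aligned}$$

The first expression is decreasing and is below $-0.14$ at $\eta_-$, so $\Gamma<-0.02$. Bounding each monomial of the second at an endpoint gives $2.9<49L<4.8$. Finally, $F=L+\Gamma$ exceeds $0.057$ at $\eta_-$ and is below $-0.015$ at $\eta_+$.

For small $\rho$, uniform continuity preserves the branch on $\mathcal U$ and gives all four claims. ∎

### C.2. The Game

Let $\nu>0$ be a sufficiently small absolute constant, chosen after $\rho$. In C.2 and C.3, the constants in $O(\cdot)$ are absolute and independent of $\nu$. Set

$$\kappa=1/16,\qquad\delta=\nu/20,\qquad c_0=\nu\delta^2,\qquad\eta_0=0.408.$$

Given $p,\mu_0,\mu_1$ as in Theorem 6.1, define

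$$s_1=\frac{4\kappa+\mu_0-2\mu_1}3,\quad D_1=2\delta p(h_{\eta_0}-2),\quad b_1=\frac{2\delta^2}{\eta_0s_1},\quad\beta=\delta(1-2p)+\frac{3D_1}2.$$

Note that $s_1\in[1/15,1/10]$. Take $r_0=(\frac12,\frac12,0)$, $r_1=(p,1-p,0)$ and the payoff matrix

$$B=\begin{pmatrix}\delta(1-p)&-\delta p&-\kappa-\beta\\-\delta(1-p)&\delta p&-\kappa+\beta\\ \kappa-3\mu_1p&\ \kappa-3\mu_1(1-p)+3b_1\ &3\kappa-3b_1\end{pmatrix}.$$

Its entries lie in $[-1/4,1/4]$.

**The first round.** Both players start uniformly. Their instantaneous regrets are

$$\Big(\frac{s_1+D_1}2,\ \frac{s_1-D_1}2,\ -s_1\Big)\qquad\text{and}\qquad(0,\ b_1,\ -b_1).$$

Whenever both players use only their first two actions, those actions have value $O(\nu)$, while each third action has value $-\kappa+O(\nu)$. By induction, neither algorithm plays a third action after round 1.

**Later rounds.** Write $x^t=(\frac{1+z_t}2,\frac{1-z_t}2,0)$ and $y^t=(u_t,1-u_t,0)$. The value of the first action minus that of the second is, for players 0 and 1 respectively,

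$$\xi_t=2\delta(p-u_t)-\mu_0z_t,\qquad\zeta_t=\delta z_t-2\mu_1(u_t-p). \tag{8}$$

The instantaneous regrets of the first two actions are $\frac{\xi_t}2(1-z_t,-1-z_t)$ and $\zeta_t(1-u_t,-u_t)$.

Write the two regret vectors as $(\frac{s_t+D_t}2,\frac{s_t-D_t}2,0)$ and $(a_t,b_t,0)$. Among the first two actions of each player, suppose that only player 1's first action is truncated. Then RTPCFR⁺ reads

$$\begin{aligned}D_t&=D_{t-1}+\xi_t,&s_t&=s_{t-1}-\xi_tz_t,&z_{t+1}&=\frac{D_t+\xi_t}{s_t-\xi_tz_t},\\ a_t&=[a_{t-1}+\zeta_t(1-u_t)]^+,&b_t&=b_{t-1}-\zeta_tu_t,&u_{t+1}&=\frac{a_t'}{a_t'+b_t-\zeta_tu_t},\end{aligned} \tag{9}$$

where $a_t'=[a_t+\zeta_t(1-u_t)]^+$.

**The equilibrium.** At $(r_0,r_1)$ the first two actions tie and the third is worse, so this profile is an NE, with $f=0$. It is unique if $\mu_1>0$. If $\mu_1=0$, an equilibrium strategy $y$ must avoid the third column and make the first two rows tie at $x^*=r_0$. This forces $y=r_1$.

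### C.3. An Invariant Region

Call round $\tau\ge3$ a *launch* if, with $s=s_{\tau-1}>0$ and $b=b_{\tau-1}>0$,

$$a_{\tau-1}=u_{\tau-1}=u_\tau=0,\qquad|z_{\tau-1}|\le\frac{4\delta p}s,\qquad(h,\eta):=\Big(1+\frac{D_{\tau-1}}{2\delta p},\ \frac{2\delta^2}{sb}\Big)\in\mathcal U.$$

**Lemma C.2.** *Let $\tau$ be a launch with $s\ge1/15$ and $\mu_1s\le c_0$. Then $\tau+6$ is a launch. For $\tau\le t\le\tau+5$, equations (9) hold and*

$$|u_t-p|\ge\frac p4,\qquad\frac{\delta p}{2s}\le|z_t|\le\frac{5\delta p}s,\qquad s_t\ge\frac s2.$$

*Moreover,*

$$\frac{\delta^2p^2}4\le s_{\tau+5}^2-s^2\le\delta^2p^2,\qquad\sum_{t=\tau}^{\tau+5}z_t\le-\frac{\delta p}{100s}.$$

*Proof.* Each of $p$, $\delta/s$, $\mu_0/s$ and $\mu_1s/\delta^2$ is at most $\nu$. For $t=\tau+j$, define

$$\tilde G_j=\frac{D_t}{2\delta p},\qquad\tilde g_j=\frac{sz_t}{2\delta p},\qquad\tilde Q_j=\frac{sa_t}{2\delta^2p},\qquad\tilde Y_j=\frac{u_t}p.$$

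These have exactly the initial values of (7), and $|\tilde g_{-1}|\le2$. Equation (8) becomes

$$\frac{\xi_t}{2\delta p}=1-\tilde Y_j-\frac{\mu_0}s\tilde g_j,\qquad\frac{s\zeta_t}{2\delta^2p}=\tilde g_j-\frac{\mu_1s}{\delta^2}(\tilde Y_j-1).$$

While the normalized variables are $O(1)$, it follows that

$$-\frac{\xi_tz_t}s=\frac{4\delta^2p^2}{s^2}\big(\tilde g_j(\tilde Y_j-1)+O(\nu)\big),\qquad\frac{\zeta_tu_t}b=\eta p^2\big(\tilde g_j\tilde Y_j+O(\nu)\big). \tag{10}$$

Consequently $s_t/s$ and $b_t/b$ are $1+O(\nu)$, while $(|D_t|+|\xi_t|)/s$ and $a'_t/b$ are $O(\nu)$. So the coordinates of rows 1 and 2 and of column 2 stay positive, both in $\theta^t$ and in $\theta^t+m^t$. This justifies (9), which becomes

$$\begin{aligned}\tilde g_j&=\tilde G_{j-1}+1-\tilde Y_{j-1}+O(\nu),&\tilde G_j&=\tilde G_{j-1}+1-\tilde Y_j+O(\nu),\\ \tilde Q_j&=[\tilde Q_{j-1}+\tilde g_j+O(\nu)]^+,&\tilde Y_{j+1}&=(\eta+O(\nu))[\tilde Q_j+\tilde g_j+O(\nu)]^+.\end{aligned}$$

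The positive part is 1-Lipschitz. By induction over the six steps, every normalized variable is within $O(\nu)$ of its counterpart in (7), and in particular remains $O(1)$. Lemma C.1(1)–(2) now gives the claims on $u_t$, $z_t$ and $\sum_tz_t$.

The strict negativity of $Q_4+g_4$, $Q_4+g_5$ and $g_5$ gives the exact equalities $u_{\tau+5}=a_{\tau+5}=u_{\tau+6}=0$. Since $|g_5|\le1.7$, we also have $|z_{\tau+5}|\le4\delta p/s_{\tau+5}$.

Summing (10) yields

$$\frac{s_{\tau+5}}s=1+\frac{4\delta^2p^2}{s^2}(L+O(\nu)),\qquad\frac{b_{\tau+5}}b=1-\eta p^2(F+O(\nu)).$$

Thus $s_{\tau+5}^2-s^2=8\delta^2p^2(L+O(\nu))$, which lies in the claimed range. The new parameters are

$$\eta_{\rm new}=\eta+p^2\big(\eta^2F+O(\nu)\big),\qquad h_{\rm new}=h'+O(\nu).$$

For small $\nu$, the change in $\eta$ is less than $\rho$. Within distance $\rho$ of either endpoint it points inward, by Lemma C.1(4). Hence $\eta_{\rm new}\in[\eta_-,\eta_+]$. Finally,

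$$|h_{\rm new}-h_{\eta_{\rm new}}|\le\rho/10+O(\nu)\le\rho.\qquad∎$$

### C.4. Adding the Perturbation and Completing the Proof

**Lemma C.3.** *Consider an unperturbed $d_0\times d_1$ matrix game with data $(B,\mu_0,\mu_1,r_0,r_1)$. Let $k_i=1-\gamma d_i>0$ and $E_i=k_i\mathrm{Id}+\gamma\mathbf{11}^\top$. Form the $\gamma$-perturbed game with matrix*

$$A=(\mathrm{Id}-\gamma\mathbf{11}^\top)\,B\,(\mathrm{Id}-\gamma\mathbf{11}^\top),$$

*weights $\mu_0k_1/k_0$ and $\mu_1k_0/k_1$, and references $E_0r_0$ and $E_1r_1$.*

*From zero initialization, each algorithm generates the same $\sigma^t$ in both games. Distances for player $i$ are multiplied by $k_i$, and regrets and gaps by $k_0k_1$. Also $\max|A_{ij}|\le4\max|B_{ij}|$.*

*Proof.* The map $E_i$ sends $\sigma$ to $\hat\sigma$, and $(\mathrm{Id}-\gamma\mathbf{11}^\top)E_i=k_i\mathrm{Id}$. So the new objective at $(E_0x,E_1y)$ equals $k_0k_1f(x,y)$.

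Up to multiples of $\mathbf 1$, the new losses are $k_1\ell_0$ and $k_0\ell_1$. Each player's regret vector is therefore multiplied by a positive constant, which does not affect $\sigma^t$. The entry bound holds because the rows of $\mathrm{Id}-\gamma\mathbf{11}^\top$ have $\ell_1$-norm at most $2$. ∎

*Proof of Theorem 6.1.* First let $\gamma=0$, and use the game of C.2. In round 2 we have $z_2=D_1/s_1<0$ and $u_2=0$. Since $h_{\eta_0}-2\in[-1.3,-1.2]$, equation (8) gives $\zeta_2<0$ and $\xi_2=2\delta p(1+O(\nu))$. Hence

$$a_2=u_3=0,\qquad b_2=b_1,\qquad s_1\le s_2\le(1+O(\nu))s_1,\qquad D_2=2\delta p\,(h_{\eta_0}-1+O(\nu)).$$

So round 3 is a launch. By Lemma C.2 and induction, round $3+6n$ is a launch with

$$s_2^2+n\delta^2p^2/4\le s_{2+6n}^2\le s_2^2+n\delta^2p^2, \tag{11}$$

provided that $\mu_1s\le c_0$ at the earlier launches.

Since $s_2\le1/2$ and $\mu_1\le c_0$, this condition holds at launch $n$ whenever $n\le c_0^2/(2\delta^2p^2\mu_1^2)$. It holds for every $n$ if $\mu_1=0$. For a small absolute $c$, these launches cover all rounds $t\ge3$ in the theorem.

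In those rounds $|u_t-p|\ge p/4$. The same holds in rounds 1 and 2, where the first column has probability $1/3$ and $0$.

Rows 1 and 2 are never truncated, so their coordinates of $\theta^t$ equal their cumulative regrets. Thus $R_0^t\ge s_t/2$. By (11), this is at least an absolute constant times $p\sqrt t$.

Now let $\mu_1=0$. Lemma C.2 and (11) give $|z_t|=\Theta(t^{-1/2})$ and, for large $T$, $\sum_{t\le T}z_t\le-\Omega(\sqrt T)$, where $z_1=0$. Since $f(x^*,\bar y^T)\le0$ and $B_{32}>0$, responding with the second column gives

$$\mathrm{Gap}(\bar x^T,\bar y^T)\ge(B^\top\bar x^T)_2\ge-\frac{\delta p}T\sum_{t\le T}z_t=\Omega(1/\sqrt T).$$

Lemmas A.2(a) and A.4 give the matching upper bound.

For $0<\gamma\le1/6$, apply Lemma C.3. Here $k_0=k_1\ge1/2$, so the weights are unchanged, distances shrink by at most a factor of 2, and regrets and gaps by at most a factor of 4. ∎

## D. Proofs for Equal Weights

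*Proof of Corollary 6.3.* The lower bound is Theorem 6.1 with $p=9\varepsilon$.

For the upper bound, let $S_T$ be the sum of the squared distances to the NE over $T$ rounds. In these matrix games, the instantaneous regrets are bounded and Lipschitz in $(x,y)$, with absolute constants. Lemmas A.2(b) and A.4 give

$$\mu S_T\le\sum_I\|\theta_I^T\|\le C\sqrt{1+S_T}.$$

Hence $S_T=O(\mu^{-2})$, and at most $O(\mu^{-2}\varepsilon^{-2})$ rounds have distance greater than $\varepsilon$. ∎

*Proof of Corollary 6.4.* Put $\mu=c_0/2$, $p=c_0$, $k_0=1-3\gamma$ and $k_1=1-3K\gamma$. Then $1/2\le k_1\le k_0\le1$. Let $\tilde\mu_0=\mu k_0/k_1$ and $\tilde\mu_1=\mu k_1/k_0$.

Take the game of C.2 with weights $(\tilde\mu_0,\tilde\mu_1/K)$. Replace each column by $K$ copies, divide its reference probability equally among them, and use weights $(\tilde\mu_0,\tilde\mu_1)$.

From zero initialization, the copies of a column always have equal probability. Each copy has the same loss as its column in the $3\times3$ game. So the total probabilities follow the $3\times3$ dynamics, with the same regrets and $\ell_1$-distances.

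Lemma C.3 turns the enlarged game into a $\gamma$-perturbed game with both weights equal to $\mu$. It therefore suffices to analyze the $3\times3$ game.

For RTPCFR⁺, the claim follows from Theorem 6.1, because $\tilde\mu_1/K=\Theta(1/K)$.

For RTCFR⁺, the first round gives $\theta_{\min}\ge\min(b_1,s_1/\sqrt2)=\Omega(1)$. By Theorem 5.1(b), the regrets, the norms $\|\theta_I^T\|$ and $\sum_tz_t^2$ are all $O(1)$.

For $t\ge2$, some instantaneous regret of player 0 is at least $|\xi_t|(1-|z_t|)/2$. That player's regret vector therefore satisfies

$$|\xi_t|\le2\|\theta^t-\theta^{t-1}\|+|\xi_t||z_t|.$$

Since $\xi_t$ is bounded, Lemma A.3(a) gives $\sum_t\xi_t^2=O(1)$. By (8), $\sum_t(u_t-p)^2=O(1)$ as well. ∎
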